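# Complex Zeros and the Ridgeless Limit of Kernel Denoising Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising score matching in a kernel exponential family has two regularizers, the added noise and a ridge penalty $\lambda$. We ask how much noise is needed for the normalized estimate to converge as $\lambda\to0$. We consider compactly supported data, Gaussian noise, a Gaussian base density, and a fixed kernel whose spectral density is regular and decays like $e^{-\ell|w|}$. Let $\delta$ be the distance from $\mathbb R^d$ to the complex zeros of the noisy data density. There is a sharp threshold at $\delta=\ell/2$.

If $\delta>\ell/2$ and the base covariance is close to the noise covariance, the estimate converges in total variation. If $\delta<\ell/2$, the Fisher divergence still vanishes, but along a sequence of ridge values all the mass escapes to infinity. The density at any fixed point is then $\exp(-\lambda^{\delta/\ell-1/2+o(1)})$. For affinely independent data of diameter $D$, the threshold is the noise variance $\ell D/(2\pi)$. For an RBF kernel of fixed width and at least two distinct data points, no noise level is enough. For $\ell>0$ and for the RBF kernel, convergence and escape persist with $m\gg\lambda^{-3}$ Random Fourier Features.

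## 1. Introduction

Score matching [2] fits a density through the gradient of its logarithm and so avoids the normalizing constant. In a kernel exponential family the fit reduces to a linear system [3]. Tsimboy, Kapushev, Burnaev and Oseledets [1] combined this model with denoising score matching [4] and Random Fourier Features (RFF) [5]. They averaged the loss over the noise in closed form and argued that the noise is itself a regularizer, which damps oscillations in the tails. Their algorithm tunes the noise level and the ridge on a held-out score matching loss and normalizes the model at the end.

This raises a question: *how much noise is enough to take over from the ridge?* Fix the data and the noise level. As the ridge vanishes, the fitted score converges to the score of the Gaussian kernel density estimate. One would expect the normalized model to converge to that estimate as well.

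Existing theory does not decide this. Sriperumbudur et al. [3] prove convergence in total variation for well-specified models, but only in Fisher divergence for misspecified ones. The denoising problem studied here is misspecified unless the data consist of one point. The known failures of score matching with separated components [6, 7] or isolated observations [8] concern the weights of different parts of the data. In our setting the target is fixed, satisfies a Poincaré inequality, and enters the loss exactly.

Analyticity has appeared in related work. Miyatake [9] shows that a smoothed non-Gaussian score is not entire, and uses this to prove variance growth for polynomial score matching in one dimension. Karvonen and Oates [10] show that analytic kernels cause overconfidence and ill-conditioning in Gaussian process regression. The classical analogue is the Runge phenomenon, in which complex singularities govern the convergence of interpolants; see [11] for Gaussian kernels. These works do not treat the normalized density.

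**Contribution.** For compactly supported data and Gaussian noise, in any dimension, we show that the answer depends on the complex zeros of the noisy density. For kernels with a regular, exponentially decaying spectrum we find the threshold and the exact exponent of the failure. Convergence above the threshold is proved when the Gaussian base density has nearly the noise covariance. Failure below it is proved for every Gaussian base density, along a sequence of ridge values. The main step shows that the fitting error travels from the data into the tails, as a wave obeying a classical equation of motion. We also treat the RBF kernel used in the experiments of [1].

Section 2 fixes the setting, Section 3 states the theorems, Section 4 computes the threshold for particular data, and Section 5 concludes. The remaining proofs are in Appendix A.

## 2. Background

### 2.1 Score matching

Let $P$ be a probability measure supported in the ball $|x|\le R$ of $\mathbb R^d$. It may be an empirical measure or a population law. The noisy density is $p=P*\mathcal N(0,\sigma^2I)$. Write
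$$A(f,g)=\int\nabla f\cdot\nabla\bar g\;p\,dx,\qquad A(f)=A(f,f).$$
The Fisher divergence is $J(p\|q)=\frac12A(\log q-\log p)$. After integration by parts, the denoising loss of [1] equals $J(p\|q)$ up to a constant.

The density $p$ extends to an entire function on $\mathbb C^d$. Our key quantity is
$$\delta=\inf\{|\operatorname{Im}z|:\ p(z)=0\}.$$

### 2.2 Kernel exponential family

The base density is $q_0=\mathcal N(0,\Sigma)$; its mean is made zero by a translation. Put
$$h=\log(p/q_0),\qquad \kappa=\|\Sigma^{-1}-\sigma^{-2}I\|_{\rm op},\qquad L=\log(1/\lambda).$$
Let $\mathcal H$ be the RKHS of a kernel $k$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The estimator is
$$f_\lambda=\arg\min_{f\in\mathcal H}\ A(f-h)+\lambda\|f\|^2,\qquad p_\lambda=\frac{e^{f_\lambda}q_0}{\int e^{f_\lambda}q_0}.\tag{1}$$

### 2.3 Random Fourier Features

Let $k(x)=\int e^{iw\cdot x}\varrho(w)\,dw$, where $\varrho=e^{-\Phi}$ is an even probability density with a finite fourth moment. We use the following assumption.

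**(K)** The weak derivatives of $\Phi$ of orders $1,\dots,d$ are bounded. For some $\ell\in[0,\infty)$, we have $\nabla\Phi(w)-\ell w/|w|\to0$ as $|w|\to\infty$.

Thus $\Phi(w)=\ell|w|+o(|w|)$. The rational quadratic kernel $(1+|x|^2/\ell^2)^{-\beta}$ with $\beta>d$ satisfies (K), since $\varrho\propto|w|^{\beta-d/2}K_{\beta-d/2}(\ell|w|)$. So does the Cauchy kernel ($\beta=d=1$). Matérn kernels of order greater than $2$ satisfy (K) with $\ell=0$. The RBF kernel corresponds to $\ell=\infty$ and is treated separately.

The random features are $\phi_j(x)=\sqrt{2/m}\cos(w_j\cdot x+b_j)$, $j\le m$, with independent $w_j\sim\varrho$ and $b_j\sim U[0,2\pi]$. Solving (1) over $f=\sum_j\theta_j\phi_j$ with penalty $\lambda|\theta|^2$ gives the closed-form estimator of [1]. We denote it by $f_{\lambda,m}$ and its density by $p_{\lambda,m}$.

## 3. The Ridgeless Limit

### 3.1 Denoising score matching in RKHS

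**Theorem 1.** *Assume (K).*

*(i) Let $\delta\ge\delta_0>\ell/2$ and $\kappa\le1/(2\sigma^2)$. Then for $\lambda\le1/e$,*
$$\|p_\lambda-p\|_{L^1}\le\lambda^{1/2-C\kappa}e^{C\sqrt L},$$
*where $C$ depends only on $k,\sigma,R,\delta_0$. In particular $p_\lambda\to p$ if $\kappa$ is small enough.*

*(ii) Let $\delta<\ell/2$, let $\Sigma$ be any positive definite matrix, and put $\gamma=\frac12-\frac\delta\ell$. Then $J(p\|p_\lambda)\le\lambda^{2\delta/\ell-o(1)}\to0$. Nevertheless, along a sequence $\lambda_j=e^{-j+o(j)}$,*
$$p_\lambda(x)=\exp\big(-\lambda^{-\gamma+o(1)}\big)\quad\text{uniformly on bounded sets},$$
*so $\|p_{\lambda_j}-p\|_{L^1}\to2$. The exponent is the largest possible: $p_\lambda(x)\ge\exp(-\lambda^{-\gamma-o(1)})$ on bounded sets as $\lambda\to0$.*

For the RBF kernel the failure occurs at every noise level and for every small ridge.

**Theorem 2.** *Let $k(x)=e^{-|x|^2/(2s^2)}$, let $s,\sigma,\Sigma$ be fixed, and suppose $P$ is not a point mass. There is $\eta>0$ such that, on each bounded set, $p_\lambda\le\exp(-\lambda^{-\eta})$ for all sufficiently small $\lambda$.*

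### 3.2 RFF for denoising score matching

**Proposition 1.** *Assume (K) with $\ell>0$, or let $k$ be the RBF kernel. Fix $P,\sigma,\Sigma$. If $\lambda\to0$ and $m\lambda^3\to\infty$, then $\|p_{\lambda,m}-p_\lambda\|_{L^1}\to0$ in probability.*

So both convergence and escape of mass carry over to the RFF estimator with this many features.

### 3.3 Discussion

The following heuristic explains the exponent. Near the data, the fit resolves frequencies up to $L/\ell$. The zeros of $p$ leave a residual of amplitude $\lambda^{\delta/\ell}$ at that frequency. This residual spreads outwards, and its frequency drops as it goes. The loss weights errors by $p$, so the amplitude grows like $p^{-1/2}$ until $p\approx\lambda$. The final height is $\lambda^{\delta/\ell-1/2}$, which diverges exactly when $\delta<\ell/2$.

It is easy to show that $\|f_\lambda\|$ diverges, but this says little about $p_\lambda$: rapid oscillations of tiny amplitude also have a large norm. The proof must produce a *positive* peak of comparable height on $\mathbb R^d$.

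The peak is invisible to the Fisher divergence, which tends to zero. A small score matching loss therefore does not certify the normalized model.

## 4. Results for Particular Data

**Proposition 2.** *Let the support of $P$ have diameter $D>0$. Then $\pi\sigma^2/D\le\delta<\infty$. Suppose further that the support is finite, and that $[x_a,x_b]$ is an edge of its convex hull containing no other support point. Then $\delta\le\pi\sigma^2/|x_a-x_b|$.*

*Proof.* The zeros of $p$ are those of
$$M(z)=\int e^{z\cdot t/\sigma^2-|t|^2/(2\sigma^2)}\,dP(t).$$
If $|\operatorname{Im}z|<\pi\sigma^2/D$, the integrand takes values in a sector of angle less than $\pi$, so $M(z)\ne0$.

On a complex line through $0$ with real direction, $M$ has exponential type. If it has no zero there, Hadamard's theorem makes it a pure exponential, and the projection of $P$ on that direction is a point mass. Hence $\delta<\infty$.

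Finally, let the vector $n$ expose the edge. As $t\to\infty$, the function $M(z+tn)e^{-tn\cdot x_a/\sigma^2}$ converges locally uniformly to a positive combination of $e^{z\cdot x_a/\sigma^2}$ and $e^{z\cdot x_b/\sigma^2}$. The limit has a zero with $|\operatorname{Im}z|=\pi\sigma^2/|x_a-x_b|$, and Hurwitz's theorem applies. ∎

In the examples below, (K) holds and $\Sigma=\sigma^2I$.

**A critical noise level.** If $n\ge2$ data points are affinely independent, every pair spans an edge, so $\delta=\pi\sigma^2/D$. The critical variance is
$$\sigma_c^2=\frac{\ell D}{2\pi}.$$
The estimate converges for $\sigma>\sigma_c$. For $\sigma<\sigma_c$ it fails with exponent $\gamma=\frac12(1-\sigma^2/\sigma_c^2)$.

**Growing samples.** Let the data be i.i.d. from a law $P_0$ whose support has diameter $D$, and let $\sigma^2>\ell D/(2\pi)$. The bound in Theorem 1(i) is then uniform over samples. The kernel density estimate converges in $L^1$ by Scheffé's lemma. So for any $\lambda_n\to0$, even a data-dependent one, the estimate converges almost surely in $L^1$ to $P_0*\mathcal N(0,\sigma^2I)$. For $\ell=0$ this holds at every noise level.

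**More noise can destroy convergence.** For the data $\{-1,0,1\}$ the zeros solve $\cosh(z/\sigma^2)=-\frac12e^{1/(2\sigma^2)}$. Hence $\delta=\pi\sigma^2$ when $\sigma^2\le1/(2\log2)$, and $\delta=\sigma^2\arccos(-\frac12e^{1/(2\sigma^2)})$ otherwise. This is not monotone in $\sigma$. For the Cauchy kernel with $\ell/2=2.2$, Theorem 1 gives:

| $\sigma^2$ | 0.60 | 0.72 | 0.75 | 1.00 |
|---|---|---|---|---|
| $\delta$ | 1.885 | 2.262 | 2.184 | 2.540 |
| $p_\lambda\to p$ | no | yes | no | yes |

## 5. Conclusion

For a regular, exponentially decaying spectrum and a matched Gaussian base density, noise can replace the ridge when it pushes the complex zeros of the noisy density beyond $\ell/2$. It cannot when a zero lies closer than that.

We have not settled the boundary case $\delta=\ell/2$, or convergence for base densities with large $\kappa$. We also do not know whether the escape in Theorem 1(ii) occurs for every small $\lambda$.

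## References

1. O. Tsimboy, Y. Kapushev, E. Burnaev, I. Oseledets, Denoising score matching with random Fourier features, arXiv:2101.05239.
2. A. Hyvärinen, Estimation of non-normalized statistical models by score matching, JMLR 6 (2005).
3. B. Sriperumbudur, K. Fukumizu, A. Gretton, A. Hyvärinen, R. Kumar, Density estimation in infinite dimensional exponential families, JMLR 18 (2017).
4. P. Vincent, A connection between score matching and denoising autoencoders, Neural Computation 23 (2011).
5. A. Rahimi, B. Recht, Random features for large-scale kernel machines, NIPS (2007).
6. L. Wenliang, D. Sutherland, H. Strathmann, A. Gretton, Learning deep kernels for exponential family densities, ICML (2019).
7. F. Koehler, A. Heckett, A. Risteski, Statistical efficiency of score matching: the view from isoperimetry, ICLR (2023).
8. C. Zhou, Density estimation in kernel exponential families: methods and their sensitivities, PhD thesis, Ohio State University (2022).
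9. B. Miyatake, Approximation families and the statistical efficiency of denoising score matching, arXiv:2610.36205.
10. T. Karvonen, C. Oates, Why not to use the Gaussian kernel, arXiv:2608.26974.
11. R. Platte, T. Driscoll, Polynomials and potential theory for Gaussian radial basis function interpolation, SIAM J. Numer. Anal. 43 (2005).
12. J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt, Functional inequalities for Gaussian convolutions of compactly supported measures, arXiv:1507.02389.
13. S. Agmon, Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations, Princeton (1982).
14. P.-L. Lions, T. Paul, Sur les mesures de Wigner, Rev. Mat. Iberoamericana 9 (1993).
15. G. Folland, Harmonic Analysis in Phase Space, Princeton (1989).

## Appendix A. Technical Results

### A.1 Preliminaries

The positive constants $c,C,\eta$ do not depend on $\lambda$ and may change from line to line. We write $f=\int\hat f(w)e^{iw\cdot x}dw$, so that $\|f\|^2=\int|\hat f|^2e^\Phi$. The Fourier multiplier with symbol $n(w)$ is denoted by $n(\mathsf D)$.

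Define the residual $u_\lambda=f_\lambda-h-c_\lambda$, with the constant $c_\lambda$ chosen so that $\int u_\lambda p=0$. Then $p_\lambda=e^{u_\lambda}p/\int e^{u_\lambda}p$. The minimum in (1),
$$E=E(\lambda)=A(u_\lambda)+\lambda\|f_\lambda\|^2,$$
is concave, nondecreasing and at most $A(h)$. The normal equation is
$$A(u_\lambda,g)+\lambda\langle f_\lambda,g\rangle=0\qquad(g\in\mathcal H).\tag{2}$$

**(F1)** We have $p(x)=\exp(-|x|^2/(2\sigma^2)+O(1+|x|))$ and $\nabla\log p=-x/\sigma^2+O(1)$. The higher derivatives of $\log p$ are bounded. The Poincaré inequality $\operatorname{Var}_p(g)\le\sigma^2e^{4R^2/\sigma^2}A(g)$ holds [12, Theorem 1.2].

**(F2)** Up to constants, $\|f\|$ bounds $\|f\|_{L^2}$, $\|f\|_\infty$ and $\|\nabla f\|_\infty$. If $0<\ell\le\infty$, it also bounds every derivative of $f$ on $|\operatorname{Im}z|\le\delta'$, for $\delta'<\ell/2$. Under (K), if $\delta'>\ell/2$, Plancherel's theorem gives
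$$\|g\|\lesssim\sup_{|y|\le\delta'}\|g(\cdot+iy)\|_{L^2}$$
for $g$ holomorphic near that tube. Also under (K), multiplication by $e^{i\xi\cdot x}$ has norm at most $e^{C|\xi|}$ on $\mathcal H$.

**(F3)** For $\delta'<\delta$, the function $h$ is holomorphic on $|\operatorname{Im}z|\le\delta'$, with $|h(z)|\lesssim1+|z|+\kappa|z|^2$. To see this, take real $x$ and a real unit vector $y$. The function $\log(M(x+\zeta y)/M(x))$ on $|\zeta|<\delta$ vanishes at $0$ and has real part at most $R|\zeta|/\sigma^2$. Now apply the Borel–Carathéodory inequality.

**(F4)** Assume (K). Fix a smooth $0\le\chi\le1$, equal to $1$ on $|x|\le1$ and to $0$ on $|x|\ge2$. For large $\rho$ put $\chi_\rho=\chi(\cdot/\rho)*\mathcal N(0,I)$. This function is entire, with $|\chi_\rho(x+iy)|\le e^{|y|^2/2}\chi_\rho(x)$. On $|x|\le\rho/2$, both $1-\chi_\rho$ and $\nabla\chi_\rho$ are $O(e^{-c\rho^2})$. Moreover,
$$|\nabla\chi_\rho|\lesssim1/\rho,\qquad\|\chi_\rho\|\lesssim\rho^{d/2},\qquad\|\chi_\rho f\|\le(1+C/\rho)\|f\|.$$
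For the last bound, conjugating $\chi_\rho$ by $e^{\Phi/2}(\mathsf D)$ changes it by an operator on $L^2$ of norm at most $\int|\hat\chi_\rho(\xi)|(e^{C|\xi|}-1)d\xi\lesssim1/\rho$.

From now on $\rho=K\sqrt L$. The constant $K$ is so large that $1-\chi_\rho$ and $(1-\chi_\rho)h$ are $O(\lambda^2)$ in the Sobolev space $W^{1,2}(p)$.

**(F5)** On the ball $|x|\le\sigma\sqrt L$ we have $p\gtrsim\lambda$. Taking Lebesgue $L^2$ norms of $c_\lambda=f_\lambda-h-u_\lambda$ on this ball gives
$$|c_\lambda|\lesssim L^{-d/4}(E/\lambda)^{1/2}+Q,\qquad Q:=\sqrt L+\kappa L.$$

### A.2 Proof of Theorem 1(i)

Fix $\delta'\in(\ell/2,\delta_0)$. By (F2)–(F4), $\|\chi_\rho h\|\lesssim QL^{d/4}$. Using $\chi_\rho h$ as a competitor gives $E\lesssim\lambda Q^2L^{d/2}$, and (F5) gives $|c_\lambda|\lesssim Q$.

Put $g=\chi_\rho(h+c_\lambda)$ and $v=f_\lambda-g$. Then $|g|\lesssim Q$ on $|\operatorname{Im}z|\le\delta'$, and $v-u_\lambda=O(\lambda)$ in $W^{1,2}(p)$. We bound $v$ pointwise by a weighted energy estimate in the style of Agmon [13].

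Fix $x_0\in\mathbb R^d$ and a small constant $\tau>0$. For $J\subset\{1,\dots,d\}$ let
$$\omega_J(x)=\prod_{j\in J}\big(1+i\tau(x_j-x_{0j})\big)^{-1},\qquad\omega=\omega_{\{1,\dots,d\}}.$$
Since $(1+i\tau x)^{-1}=\int_0^\infty e^{-t-i\tau tx}dt$, these functions and their conjugates are multipliers of $\mathcal H$ of norm $O(1)$. On the Fourier side, $1/\omega$ is a product of first-order differential operators. Leibniz's rule gives, for $G,U\in\mathcal H$,
$$\langle G,\bar\omega U\rangle=\sum_J\tau^{|J|}\big\langle(e^{-\Phi}\partial_Je^{\Phi})(\mathsf D)(\omega G),\ \bar\omega_JU\big\rangle=\langle\omega G,U\rangle+O(\tau)\|\omega G\|\|U\|.\tag{3}$$

Let $n=|\omega|$, so that $|\nabla n|\le C\tau n$. We have
$$A(v,n^2v)=A(nv)-\int|\nabla n|^2v^2p.$$
Also
$$\Big|\int nvp\Big|=\Big|\int\Big(1-\frac{n(0)}n\Big)nvp+n(0)\int vp\Big|\le C\tau\|nv\|_{L^2(p)}+C\lambda.$$
For small $\tau$, the Poincaré inequality therefore gives $\|nv\|^2_{L^2(p)}\lesssim A(nv)+\lambda^2$.

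Now test (2) with $n^2v=\bar\omega(\omega v)$ and use (3):
$$A(nv)+\lambda\|\omega v\|^2\lesssim\lambda\|\omega g\|\|\omega v\|+\lambda A(nv)^{1/2}+\lambda^2.$$
By (F2), $\|\omega g\|\lesssim Q$ uniformly in $x_0$. Hence $|v(x_0)|\le\|\omega v\|\lesssim Q$, and so $\|f_\lambda\|_\infty\lesssim Q$.

On $|x|\le\rho$ we obtain $|u_\lambda|\lesssim Q$. There
$$\int|e^{u_\lambda}-1|p\le e^{CQ}\|u_\lambda\|_{L^2(p)}\le e^{CQ}\sqrt\lambda.$$
Outside this ball, $e^{u_\lambda}p=e^{f_\lambda-c_\lambda}q_0\le e^{CQ}q_0$, and both $q_0$ and $p$ have mass $O(\lambda)$. Normalization at most doubles the $L^1$ error. All constants depend only on $k,\sigma,R,\delta_0$. ∎

### A.3 Proof of Theorem 1(ii)

Put $\alpha=\delta/\ell\in(0,\frac12)$, so that $\gamma=\frac12-\alpha$.

**Lemma 1 (size of the residual).** *For every $\vartheta\in(2\alpha,1)$,*
$$\|p\nabla u_\lambda\|_{L^2}^{1-\vartheta}(1+\|f_\lambda\|)^\vartheta\ge c.\tag{4}$$
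*Moreover, $E(\lambda)=\lambda^{2\alpha+o(1)}$. Inequality (4) also holds for the RBF kernel, with $\alpha=0$, if $P$ is not a point mass.*

*Proof.* Choose $\delta'<\ell/2$ with $\vartheta\delta'>\delta$. The field
$$U=p\nabla u_\lambda=p\,(\nabla f_\lambda+\nabla\log q_0)-\nabla p$$
is holomorphic on $|\operatorname{Im}z|\le\delta'$, and $\|U(\cdot+iy)\|_{L^2}\lesssim1+\|f_\lambda\|$ there. By Plancherel's theorem and Hölder's inequality, for $|y|\le\vartheta\delta'$ this norm is at most a constant times the left side of (4).

Take a zero $z_0$ of $p$ with $|\operatorname{Im}z_0|<\vartheta\delta'$, and a complex line through it on which $p\not\equiv0$. Let $n$ be the order of the zero on this line. The component of $U$ along the line has $(n-1)$-st derivative $-p^{(n)}(z_0)\neq0$ at $z_0$, whatever $\lambda$ is. Cauchy's estimate proves (4). Since $E\ge c\lambda$ by concavity, (4) gives $E\gtrsim\lambda^\vartheta$.

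For the upper bound, a contour shift shows that the Fourier transform of $\chi_\rho h$ is $O(L^Ce^{-\delta'|w|})$ for each $\delta'<\delta$. For fixed $t\in(0,1]$, let $g_t$ be the part of $\chi_\rho h$ with frequencies $|w|\le tL/\ell$. Then
$$\|g_t\|\le\lambda^{-t\gamma-o(1)},\qquad\|g_t-\chi_\rho h\|_{W^{1,\infty}}\le\lambda^{t\alpha-o(1)}.\tag{5}$$
The competitor $g_1$ gives $E\le\lambda^{2\alpha-o(1)}$. ∎

Lemma 1 proves the bound on the Fisher divergence. It also gives $\|f_\lambda\|\le\lambda^{-\gamma-o(1)}$, and the lower bound on $p_\lambda$ follows from $p_\lambda\ge q_0e^{-2\|f_\lambda\|}$. It remains to find the peak.

**Lemma 2 (the residual starts near the data).** *For each $r>0$,*
$$\int_{|x|>r\sqrt L}|\nabla u_\lambda|^2p=o(E).$$

*Proof.* Take $r\le1$ and $\zeta=\chi_{r\sqrt L}$. We have $\int((1-\zeta)^2+|\nabla\zeta|^2)p\lesssim\lambda^{cr^2}$. So, by (5), for $t<1$ close enough to $1$,
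$$A\big((1-\zeta)(g_t-h)\big)=o(E),\qquad\lambda\|g_t\|^2=o(E).$$
Use the competitor $\tilde f=\zeta(f_\lambda-c_\lambda)+(1-\zeta)g_t$. Since $\tilde f-h=\zeta u_\lambda+(1-\zeta)(g_t-h)$, the Poincaré inequality gives
$$A(\tilde f-h)\le\int\zeta^2|\nabla u_\lambda|^2p+o(E).$$
By (F4) and (F5),
$$\lambda\|\tilde f\|^2\le\lambda\|f_\lambda\|^2+(Cr^{d/2}+o(1))E.$$
Minimality of $E$ yields $\int(1-\zeta^2)|\nabla u_\lambda|^2p\le(Cr^{d/2}+o(1))E$. We have $\zeta\le\frac12$ on $|x|\ge3r\sqrt L$, and $r$ is arbitrarily small. ∎

**Lemma 3 (without a peak, an annulus is quiet).** *Let $s>0$ be such that $e^{-|x|^2/(2s^2)}\in\mathcal H$. Let $\gamma'>0$ and $0<r_1<r_2$ satisfy*
$$\alpha+\gamma'<\frac{r_1^2}{4\sigma^2},\qquad r_2^2\Big(\frac1{4\sigma^2}+\frac{s^2}{8\sigma^4}\Big)<\frac12.\tag{6}$$
*There is $\eta>0$ with the following property. If $\lambda$ is small and*
$$u_\lambda\le\lambda^{-\gamma'}\quad\text{on }|x|\le\sigma\sqrt{2L},\tag{7}$$
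*then $\sqrt p\,(|u_\lambda|+|\nabla u_\lambda|+|\nabla^2u_\lambda|)\le\lambda^{\alpha+\eta}$ on $r_1\le|x|/\sqrt L\le r_2$. The same holds for the RBF kernel with $\alpha=0$.*

*Proof.* Fix $x_0$ in the annulus, write $y=x-x_0$, and set
$$g=\exp\Big(\frac{|x_0|^2}{4\sigma^2}+\frac{x_0\cdot y}{2\sigma^2}-\frac{|y|^2}{2s^2}\Big),\qquad\psi=-p^{-1/2}\operatorname{div}(p\nabla g).$$
The function $g$ is a multiple of a translate of a fixed Gaussian, so $\|g\|=C\sup g\le\lambda^{-1/2+\eta}$ by (6). From (2) and $E\le\lambda^{2\alpha-o(1)}$,
$$\Big|\int u_\lambda\sqrt p\,\psi\Big|=\lambda|\langle f_\lambda,g\rangle|\le\lambda^{\alpha+\eta}.$$

By (F1),
$$g\sqrt p=\exp\Big(-\frac{|y|^2}{2s^2}-\frac{|y|^2}{4\sigma^2}+O(\sqrt L+|y|)\Big),\qquad\frac{\psi}{g\sqrt p}=\frac{|x_0|^2}{4\sigma^4}+O\big(\sqrt L(1+|y|)+|y|^2\big).$$
Let $B=\{|y|\le c\sqrt L\}$ with $c$ small. Then $\psi>0$ on $B$, and $\psi\ge\lambda^{o(1)}$ on $|y|\le1$. Also $\|\psi\|_{L^1}\le\lambda^{-o(1)}$ and $\|\psi\|_{L^2(B^c)}\le\lambda^\eta$.

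Since $\|u_\lambda\|_{L^2(p)}\le\lambda^{\alpha-o(1)}$, the part of the integral outside $B$ is at most $\lambda^{\alpha+\eta}$ in modulus. On $B$, conditions (6) and (7) give $u_\lambda\sqrt p\le\lambda^{\alpha+\eta}$. Writing $|u_\lambda|=2(u_\lambda)_+-u_\lambda$, we obtain
$$\sqrt{p(x_0)}\int_{|y|\le1}|u_\lambda|\le\lambda^{\alpha+\eta}.$$

On this unit ball, $\|u_\lambda\|_{C^n}\lesssim_n\lambda^{-1/2}$ for every $n$. The Gagliardo–Nirenberg inequality gives $\|u_\lambda\|_{C^2}\lesssim\|u_\lambda\|_{L^1}^{1-\vartheta}\|u_\lambda\|_{C^n}^\vartheta$, where $\vartheta\to0$ as $n\to\infty$. Taking $n$ large finishes the proof. ∎

Define the operator $S$ on $\mathcal H$ by $\langle Sf,g\rangle=A(f,g)$. It is positive, injective and of trace class. Let $\mu_i$ be its eigenvalues and $\varphi_i$ its eigenfunctions, normalized by $A(\varphi_i)=1$. The next lemma adapts the method of semiclassical measures [14] to $S$.

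**Lemma 4 (transport).** *Let $\lambda\to0$ and $\theta\to0$. Let $v^0$ be a unit vector of $\mathcal H$ in the span of the $\varphi_i$ with $|\mu_i/\lambda-1|\le2\theta$. Assume that $\int_{|x|>r\sqrt L}|\nabla v^0|^2p=o(\lambda)$ for each $r>0$. Put $v^t=\exp(it\sqrt L\,S/\lambda)v^0$. If $0<r_1<\ell t<r_2<\sigma\sqrt2$, then*
$$\int_{r_1<|x|/\sqrt L<r_2}|\nabla v^t|^2p=(1+o(1))\lambda.$$

*Proof.* We may pass to subsequences. Write $\varepsilon=L^{-1/2}$, $v=v^t$ and $F=\nabla v/\sqrt\lambda$. Then $Sv=\lambda(v+O(\theta))$ in $\mathcal H$, and $\int|F|^2p=1+o(1)$. All estimates below are uniform in $t$.

Since $|F|\lesssim\lambda^{-1/2}$, the region $|x|>K/\varepsilon$ contributes $O(\lambda)$ to the integrals below when $K$ is large. On the remaining region, for fixed $b$,
$$p(x+\varepsilon^2b)/p(x)=1-\varepsilon^2b\cdot x/\sigma^2+O(\varepsilon^2).\tag{8}$$

*Step 1: a phase-space measure.* Put
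$$\Gamma(a,b)=\int e^{i\varepsilon a\cdot x}F(x+\varepsilon^2b)\cdot\overline{F(x)}\,p(x)\,dx.$$
Consider the Husimi measure of $\sqrt p\,F$, that is, the normalized squared modulus of its Fourier transform with a unit Gaussian window. Let $\nu_t$ be its image in the variables $X=\varepsilon x$ and $\Xi=\varepsilon^2w$. The standard formula for its characteristic function, together with (8), gives
$$\int e^{i(a\cdot X+b\cdot\Xi)}d\nu_t=\Gamma(a,b)+o(1).$$

Define the bounded operator $O_{a,b}f=e^{i\varepsilon a\cdot x}(f(\cdot+\varepsilon^2b)-f)$ on $\mathcal H$. The difference $v(\cdot+\varepsilon^2b)-v$ is $O(\varepsilon^2\sqrt\lambda)$ in $L^2(p)$. Therefore
$$\lambda^{-1}A(O_{a,b}v,v)=\Gamma(a,b)-\Gamma(a,0)+O(\varepsilon^3).\tag{9}$$
With $\tau_{a,b}=e^{ia\cdot X}(e^{ib\cdot\Xi}-1)$, this implies
$$\langle O_{a,b}v,v\rangle=\int\tau_{a,b}\,d\nu_t+o(1).\tag{10}$$

For every $g\in\mathcal H$ we have $|\widehat{Sg}(w)|\lesssim|w|\varrho(w)\|g\|$. Thus $|\hat v|\lesssim|w|\varrho/\lambda$, and $|\hat v|^2e^\Phi$ has mass $o(1)$ on $|w|>KL$. By (10) with $a=0$ and Lévy's continuity theorem, $\nu_t$ has mass $o(1)$ outside the set $\{|X|,|\Xi|\le2K\}$. We restrict $\nu_t$ to this set.

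*Step 2: the equation of motion.* Let $O=O_{a,b}$, $O'=O_{-a,-b}$ and $e_b(w)=e^{i\varepsilon^2b\cdot w}-1$. Computing the adjoint in $\mathcal H$ on the Fourier side gives $O-(O')^*=\varepsilon e^{i\varepsilon a\cdot x}n(\mathsf D)$, where
$$n(w)=\frac{e_b(w)-e_b(w+\varepsilon a)e^{\Phi(w)-\Phi(w+\varepsilon a)}}{\varepsilon}=\ell\,\frac{a\cdot w}{|w|}\,e_b(w)+o(1).$$
The error is uniform in $w$. This follows from (K) for $|w|>1/\varepsilon$, and from $e_b=O(\varepsilon)$ for $|w|\le1/\varepsilon$. Hence
$$\frac{d}{dt}\langle Ov,v\rangle=i\langle e^{i\varepsilon a\cdot x}n(\mathsf D)v,v\rangle+\frac{i}{\varepsilon\lambda}\big(A(v,O'v)-A(Ov,v)\big)+o(1).$$

By (9), the second term is $\frac i\varepsilon\big(\overline{\Gamma(-a,-b)}-\Gamma(a,b)\big)+o(1)$. After a shift of the integration variable and (8), it becomes
$$-\frac i{\sigma^2}\int(b\cdot\varepsilon x)\,e^{i\varepsilon a\cdot x}F(x+\varepsilon^2b)\cdot\overline{F(x)}\,p\,dx+o(1).$$
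Approximate $b\cdot X$ uniformly on $|X|\le2K$ by trigonometric polynomials.

For the first term, the function $(a\cdot\Xi/|\Xi|)(e^{ib\cdot\Xi}-1)$ is continuous and vanishes at $0$. Approximate it uniformly on $|\Xi|\le2K$ by combinations of the functions $e^{ib'\cdot\Xi}-1$, and use (10). We obtain, for $\tau=\tau_{a,b}$ and bounded $t$,
$$\int\tau\,d\nu_t-\int\tau\,d\nu_0=\int_0^t\!\!\int\Big(\ell\frac{\Xi}{|\Xi|}\cdot\nabla_X\tau-\frac{X}{\sigma^2}\cdot\nabla_\Xi\tau\Big)d\nu_{t'}\,dt'+o(1).$$

By Fourier series, combinations of the $\tau_{a,b}$ approximate any $\tau\in C_c^\infty(\{\Xi\ne0\})$ in $C^1$ on our compact set. By the Arzelà–Ascoli theorem, a subsequence of $\nu_t$ converges vaguely on $\{\Xi\ne0\}$ for all $t$. The limit solves the continuity equation of the smooth flow
$$\dot X=\ell\,\Xi/|\Xi|,\qquad\dot\Xi=-X/\sigma^2.\tag{11}$$
Thus mass follows the trajectories of (11) for as long as they avoid $\Xi=0$.

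*Step 3: the initial condition.* The limit of $\nu_0$ is a probability measure on $\{X=0\}$, by assumption. We show that it gives no mass to $\{|\Xi|<1/\ell\}$.

Take bump functions $\tau_1(X),\tau_2(\Xi)\ge0$ with $\tau_1(0)=1$, supported in $|X|\le r$ and in $|\Xi|\le\xi_0<1/\ell$ respectively. With $v=v^0$ and a small $s>0$, put
$$G=\tau_1(\varepsilon\,\cdot)\Big(v-\int vp\Big),\qquad g=\int\hat\tau_2(b)\,e^{-s^2\varepsilon^2|b|^2/2}\,G(\cdot+\varepsilon^2b)\,db.$$
The Poincaré inequality gives $A(G)\lesssim\lambda$ and $\|G\|_{L^2}^2\lesssim\lambda^{1-r^2/\sigma^2}$. The Fourier multiplier taking $G$ to $g$ is $O\big(\exp(-L(|\Xi|-\xi_0)_+^2/(4s^2))\big)$. Therefore
$$\|g\|\le\lambda^{(1-\ell\xi_0-r^2/\sigma^2)/2-Cs^2-o(1)}\to0$$
for small $r$ and $s$. Hence $\lambda^{-1}A(g,v)=\langle g,Sv/\lambda\rangle\to0$.

On the other hand, $\lambda^{-1}A(G(\cdot+\varepsilon^2b),v)$ converges to the limit of $\int\tau_1e^{ib\cdot\Xi}d\nu_0$. It is $O(e^{C\varepsilon|b|})$, because $p(x-\varepsilon^2b)\le e^{C\varepsilon|b|}p(x)$ on the support of $G$. The Gaussian factor in $g$ absorbs this growth. Dominated convergence gives $\int\tau_1\tau_2\,d\nu_0\to0$, as required.

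Finally, the trajectory of (11) from $(0,\Xi_0)$ has
$$|X|=\ell t,\qquad|\Xi|=|\Xi_0|-\frac{\ell t^2}{2\sigma^2}.$$
If $|\Xi_0|\ge1/\ell$, it avoids $\Xi=0$ while $\ell t<\sigma\sqrt2$. So at time $t$ all the limiting mass lies on $|X|=\ell t$. ∎

**Completion of the proof.** Since $E\to0$, we can expand $h=\sum_ih_i\varphi_i$ in the seminorm $A^{1/2}$. Put $Y=(1+S/\lambda)^{-1}$, acting on such expansions. By (2), modulo constants,
$$u_\lambda=-Yh,\qquad E(\lambda)=\sum_ih_i^2\frac{\lambda}{\mu_i+\lambda}.$$

*Choice of scales.* We use Pólya's peak argument. Let $a_n=\sum\{h_i^2:e^{-n}\le\mu_i<e^{1-n}\}$, so that
$$E(e^{-n})\asymp\sum_{i\in\mathbb Z}a_{n+i}\min(1,e^i).$$
Fix $0<\beta_1<2\alpha<\beta_2<1$ and let $W(i)=\exp\min(\beta_1i,\beta_2i)$. Then $\sum_i\min(1,e^i)/W(i)<\infty$ and $W(i+i')\ge W(i)W(i')$.

Given $j$, let $n$ maximize $a_nW(n-j)$. The maximum is at least $cE(e^{-j})=e^{-2\alpha j+o(j)}$, whereas $a_n\le e^{-2\alpha n+o(n)}$. This forces $n=j+o(j)$. Maximality also gives $a_{n+i}\le a_n/W(i)$, so $E(e^{-n})\lesssim a_n$. By the pigeonhole principle, for each small $\theta$ there is $\lambda\in[e^{-n},e^{1-n}]$ with
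$$\sum_{|\mu_i/\lambda-1|\le\theta}h_i^2\ge c\theta E(\lambda).\tag{12}$$

*The initial vector.* Let $\omega_\theta$ be the trapezoidal function equal to $1$ on $[1-\theta,1+\theta]$ and to $0$ outside $[1-2\theta,1+2\theta]$. Put $V=\omega_\theta(S/\lambda)h$. By (12), $A(V)\ge c\theta E$.

The functions $y\mapsto(1+(z-1)y)^{-1}$, $z\in[1,2]$, span a dense subspace of $C[0,1]$: their derivatives in $z$ at $z=1$ give all the monomials. Also $u_{z\lambda}=z(1+(z-1)Y)^{-1}u_\lambda$. So for fixed $\theta$, a fixed finite combination of the $u_{z\lambda}$ approximates $V$ in $A^{1/2}$ to within any prescribed multiple of $\sqrt E$.

Lemma 2 therefore holds with $V$ in place of $u_\lambda$. Let $\theta=\theta_j\to0$ slowly enough, with $\theta\ge L^{-1/4}$. Then $v^0=V/\|V\|$ satisfies the assumptions of Lemma 4.

*The contradiction.* Fix $0<\gamma'<\gamma$. Suppose that, for infinitely many $j$, condition (7) holds at every ridge value in $[\lambda,2\lambda]$. Since $\alpha+\gamma'<\frac12$, and (K) allows any $s>0$, we can satisfy (6).

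Let $N(g)$ be the $L^2(p)$ norm of $\nabla g$ on a slightly smaller annulus than that of Lemma 3. Consider the series
$$\sum_{n\ge0}(1-z)^nY^nu_\lambda,$$
which equals $u_{z\lambda}/z$ for real $z$. It is holomorphic in $z$, with $N\le4\sqrt E$ on $|z-1|\le\frac34$. By Lemma 3, $N\le\lambda^{\alpha+\eta}$ for $z\in[1,\frac32]$. The two-constants theorem gives the same bound, with a smaller $\eta$, on $|z-1|\le\frac12$. By Cauchy's estimate,
$$N(Y^nu_\lambda)\le2^n\lambda^{\alpha+\eta}.$$

Choose $t$ with $\ell t$ strictly between the rescaled radii of the annulus. Then $\exp(it\sqrt L\,S/\lambda)V=G(Y)u_\lambda$, for a bounded function $G$ on $[0,1]$ with Lipschitz constant $O(\sqrt L)$. By Jackson's theorem, a polynomial of degree $n=\lceil L^{3/4}\rceil$ approximates $G$ to within $O(L^{-1/4})$. Being bounded on $[0,1]$, it has coefficients of size at most $C^n$. Hence
$$N\big(G(Y)u_\lambda\big)\lesssim L^{-1/4}\sqrt E+C^n\lambda^{\alpha+\eta}=o(\sqrt{\theta E}).$$
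But Lemma 4 says that the left side is $(1+o(1))A(V)^{1/2}\ge c\sqrt{\theta E}$. This is a contradiction.

*From a peak to escape of mass.* Thus, for all large $j$, condition (7) fails at some ridge value $e^{-j+o(j)}$. Call this value $\lambda$. Near a point where (7) fails, $|\nabla u_\lambda|\lesssim\lambda^{-1/2}$ and $p\ge\lambda^2$. Integrating over a ball of radius $\lambda$ gives
$$\int e^{u_\lambda}p\ge\exp(\lambda^{-\gamma'}-CL).$$
On bounded sets, $|u_\lambda|\le\lambda^{-o(1)}$, by $\|u_\lambda\|_{L^2(p)}\lesssim1$ and the interpolation used in Lemma 3. Hence $p_\lambda\le\exp(-\frac12\lambda^{-\gamma'})$ there. A diagonal choice of $\gamma'\uparrow\gamma$ completes the proof. ∎

### A.4 Proof of Theorem 2

Apply Lemma 3 with $\alpha=0$, $r_1=r$, $r_2=6r$ and $\gamma'<r^2/(4\sigma^2)$, where $r$ is a small constant. By the last paragraph of A.3, it suffices to show that (7) fails for all small $\lambda$. Suppose that it holds. All unmarked norms and inner products in this subsection are those of $L^2(\mathbb R^d)$.

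Put
$$a=\frac1{4\sigma^2},\qquad b=\sqrt{a^2+a/s^2},\qquad B=\frac{b-a}{b+a},\qquad\omega=e^{-a|x|^2}.$$
Let $\mathsf N$ be the number operator of the harmonic oscillator with ground state $e^{-b|x|^2}$. By Mehler's formula, $\omega(x)k(x-y)\omega(y)$ is the kernel of a constant multiple of $B^{\mathsf N}$.

Let $U=\omega^{-1}\operatorname{div}(p\nabla u_\lambda)$. Equation (2) reads $\lambda f_\lambda=k*(\omega U)$. Since $\lambda\|f_\lambda\|_{\mathcal H}^2\lesssim1$, we get
$$\|B^{\mathsf N/2}U\|\lesssim\lambda^{1/2},\qquad\|B^{-\mathsf N/2}(\omega f_\lambda)\|\lesssim\lambda^{-1/2}.$$

Because $p$ is a constant multiple of $\omega^2M$, the function $U$ is an integral, over bounded $t$, of operators $e^{t\cdot x}\mathcal Q_t(x,\nabla)$ applied to $\omega f_\lambda$ and to $\omega$. Here the $\mathcal Q_t$ are quadratic polynomials. Expanding in creation and annihilation operators shows that these operators map the domain of $B^{-\vartheta'\mathsf N/2}$ boundedly into that of $B^{-\vartheta\mathsf N/2}$, for $0<\vartheta<\vartheta'$. The Gaussian $\omega$ has level-$n$ component of norm $O(n^CB^{n/2})$. Hence $\|B^{-\vartheta\mathsf N/2}U\|\lesssim\lambda^{-1/2}$ for every $\vartheta<1$.

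Define $n_*$ by $B^{n_*}=\lambda$. The two bounds on $U$ show that its level-$n$ component satisfies
$$\|U_n\|\le\lambda^{-o(1)}B^{|n-n_*|/3}.\tag{13}$$

Let $\psi_{y,w}$ be the normalized coherent state proportional to $e^{iw\cdot x-b|x-y|^2}$. Its level distribution is Poisson with mean $\bar n=b|y|^2+|w|^2/(4b)$. Up to a phase, $e^{it\mathsf N}$ moves its centre along an ellipse with period $2\pi$ [15]. We estimate $\langle U,\psi_{y,w}\rangle$ for $|y|\le4r\sqrt L$ in two cases.

- If $|\bar n-n_*|\ge n_*/2$, then (13) and Poisson tail bounds give $|\langle U,\psi_{y,w}\rangle|\le\lambda^\eta e^{-c\bar n}$.
- Otherwise, the ellipse reaches $|y|^2\ge n_*/(4b)$ and is traversed at speed $O(\sqrt L)$. For small $r$, it therefore spends a time interval of fixed length in $4r\le|y|/\sqrt L\le5r$. By Lemma 3, $|U|\le\lambda^\eta$ on $r\le|x|/\sqrt L\le6r$. So the function $z\mapsto\sum_ne^{iz(n-n_*)}\langle U_n,\psi_{y,w}\rangle$ is at most $\lambda^\eta$ in modulus on a real interval of fixed length inside $[0,2\pi]$. By (13), it is holomorphic and at most $\lambda^{-o(1)}$ on a fixed strip. The two-constants theorem gives $|\langle U,\psi_{y,w}\rangle|\le\lambda^\eta$.

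Square and integrate over $w$ and $y$. By Plancherel's theorem, $\|U\|_{L^2(|x|\le3r\sqrt L)}\le\lambda^\eta$.

Take a cutoff $\zeta$ equal to $1$ on $|x|\le r\sqrt L$ and supported in $|x|\le3r\sqrt L$. Then
$$\int\zeta|\nabla u_\lambda|^2p=-\int\zeta u_\lambda\omega U-\int u_\lambda\nabla\zeta\cdot\nabla u_\lambda\,p\le\lambda^\eta,$$
where the last integral is small by Lemma 3. Since $p\le\lambda^\eta$ on $|x|\ge r\sqrt L$, it follows that $\|p\nabla u_\lambda\|\le\lambda^\eta$. This contradicts (4) for small $\vartheta$. ∎

### A.5 Proof of Proposition 1

On $L^2(p;\mathbb R^d)$ define $T_m=\sum_j\nabla\phi_j\otimes\nabla\phi_j$ and $\zeta^m_x=\sum_j\phi_j(x)\nabla\phi_j$. Let $T$ and $\zeta_x$ be their expectations. Then
$$f_{\lambda,m}(x)=\langle\zeta_x^m,(T_m+\lambda)^{-1}\nabla h\rangle_{L^2(p)},$$
and $f_\lambda$ is given by the same formula with $T$ and $\zeta_x$. Put $G=(T+\lambda)^{-1}\nabla h$, which has norm $O(1/\lambda)$. The resolvent identity gives
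$$f_{\lambda,m}(x)-f_\lambda(x)=\langle\zeta_x^m-\zeta_x,G\rangle_{L^2(p)}+\langle(T_m+\lambda)^{-1}\zeta_x^m,(T-T_m)G\rangle_{L^2(p)}.$$

The vector $(T_m+\lambda)^{-1}\zeta^m_x$ has norm at most $\lambda^{-1/2}$, and $\mathbb E\|T-T_m\|_{\rm HS}^2=O(1/m)$. So the second term is $O_{\mathbb P}((m\lambda^3)^{-1/2})$, uniformly in $x$.

The first term is a centred average of $m$ i.i.d. functions of $x$. All moments of $\varrho$ are finite, so this term and its gradient have $2d$-th moments $O((m\lambda^2)^{-d})$. By Morrey's inequality, its supremum over $|x|\le1/\lambda$ is also $O_{\mathbb P}((m\lambda^3)^{-1/2})$.

Finally, both $f_\lambda$ and $f_{\lambda,m}$ are $O(\lambda^{-1/2})$ everywhere. Each normalized density therefore has mass at most $\exp(C\lambda^{-1/2}-c\lambda^{-2})$ outside $|x|\le1/\lambda$. The claim follows. ∎
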